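# The Exact Hoeffding-like Bound for Symmetric I.I.D. Sums at Intermediate Thresholds

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $S$ be a sum of $n$ i.i.d. symmetric random variables with values in $[-b,b]$ and variance $\sigma^2$, where $0<\sigma\le(1-\varepsilon)b$. We find the exact maximum of $\mathbb P\{S\ge x\}$ for every real $x$ with $C_\varepsilon b\le x\le n\sigma^2/(C_\varepsilon b)$. The constant $C_\varepsilon$ depends only on $\varepsilon$ and is not computed. The maximum is the larger of two explicit trinomial tails. In this range it replaces the exponential bound of Bentkus, Geuze and van Zuijlen by a bound that is attained.

**Keywords:** Auditing, Hoeffding inequalities, symmetric laws, extremal tail probabilities, trinomial distribution.

## 1 Motivation

An auditor who inspects a sample of booked items turns a tail bound for the total error into a confidence bound. Any slack in the tail bound is paid for with a larger sample. If overstatements and understatements of a given size are equally likely, the errors are symmetric, and one would like to know the true worst case among such laws.

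Bentkus, Geuze and van Zuijlen [2] sharpened Hoeffding's inequalities [8] for symmetric bounded variables with known variance. Their bound is the best that exponential moments can give. Sason [11] proved a martingale version.

Several methods reduce the loss caused by exponential moments. Generalized moments give comparisons with log-concave majorants of the tails of two-point or three-point sums, up to the factors $e^2/2$ and $2e^3/9$, cf. [1] and [10, Theorem 1.2, Remark 3.6]. A change of measure recovers the missing Gaussian factor, cf. [13, 6], but leaves an error of the order of a point probability. When the variance is unrestricted, Dzindzalieta, Juškevičius and Šileikis [3] found the exact bound for independent symmetric variables. Here we solve the extremal problem of [2], with its variance constraint, for thresholds from a large constant up to a small multiple of $n\sigma^2$, provided $\sigma/b$ stays away from 1.

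## 2 Notation and presentation

Let $0<\sigma<b$, and let $\mathcal V$ be the set of symmetric laws on $[-b,b]$ with variance $\sigma^2$. The variables $X,X_1,\dots,X_n$ are i.i.d. with law $F\in\mathcal V$, and $S=X_1+\dots+X_n$. With $x=nt$, the theorem of [2] evaluates the right side of

$$\mathbb P\{S\ge x\}\le H:=\inf_{h>0}e^{-hx}\Big(1+\frac{\sigma^2}{b^2}(\cosh bh-1)\Big)^n.\tag{1}$$

**Definition 2.1** *Let $T_n(r)$ be a sum of $n$ independent variables equal to $-1,0,1$ with probabilities $r/2,\,1-r,\,r/2$. Put*

$$p_n(j,r)=\mathbb P\{T_n(r)=j\},\qquad Q_n(j,r)=\mathbb P\{T_n(r)\ge j\}.$$

*For $a\in[\sigma,b]$, let $F_a$ be the law in $\mathcal V$ carried by $\{-a,0,a\}$.*

Two effects compete for the maximum. The law $F_b$ has the largest exponential moments. On the other hand, a lattice sum gains about half a point probability when $x$ is a lattice point, cf. Esseen [4], and $F_\sigma$ has span $2\sigma$, which may exceed $b$. So we adjust both laws to the threshold.

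Let $k_0=\lceil x/b\rceil$, and let $k_1$ be the integer in $(x/\sigma-1,\,x/\sigma+1]$ that has the parity of $n$. Put

$$A=Q_n\Big(k_0,\frac{\sigma^2k_0^2}{x^2}\Big),\qquad B=Q_n\Big(k_1,\min\Big\{1,\frac{\sigma^2k_1^2}{x^2}\Big\}\Big).$$

These are the values of $\mathbb P\{S\ge x\}$ under $F_a$ for $a=x/k_0$ and $a=\max\{\sigma,x/k_1\}$. Both values of $a$ lie in $[\sigma,b]$ if $\sigma\le(1-\varepsilon)b$ and $x\ge b/\varepsilon$.

We shall show that a law doing better than both candidates must be close to one of them, and then that no nearby law does better. This gives the main result.

**Theorem 2.1** *For every $\varepsilon\in(0,1)$ there is a constant $C_\varepsilon$ such that, whenever*

$$0<\sigma\le(1-\varepsilon)b\qquad\text{and}\qquad C_\varepsilon b\le x\le\frac{n\sigma^2}{C_\varepsilon b},\tag{2}$$

*we have*

$$\max_{F\in\mathcal V}\mathbb P\{X_1+\dots+X_n\ge x\}=\max\{A,B\}.$$

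The competition between the two terms is governed by

$$D=\frac{(b^2-\sigma^2)\,x^3}{24\,n^2\sigma^4}.$$

**Theorem 2.2** *The constant $C_\varepsilon$ can be chosen so that the following also holds under (2). If $D\ge\sigma-b/2+\varepsilon b$, then $A>B$. If $D\le\sigma-b/2-\varepsilon b$ and $x=\sigma k_1$, then $B>A$.*

## 3 Discussion of the Result

If $\sigma\le(1/2-\varepsilon)b$, as happens when large errors are rare, the exact bound is $A$ throughout (2). It is attained with atoms at $0$ and $\pm x/\lceil x/b\rceil$. The same step length occurs in the bound for point probabilities in [3]. For fixed $\sigma\in(b/2,b)$ there is a transition at

$$x\sim\Big(\frac{12(2\sigma-b)\sigma^4}{b^2-\sigma^2}\Big)^{1/3}n^{2/3}.$$

Below this level, within (2), the two-point law $F_\sigma$ is extremal at its own lattice points. Above it the bound is $A$. Variables symmetric about a nonzero mean are covered by translation.

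To measure the gain over (1), let $\bar\Phi$ be the standard normal tail. Lemma 4.1 and the proof of Lemma 4.2 give

$$\max\{A,B\}=\bar\Phi\big(\sqrt{-2\log H}\big)+\frac{c_nH}{\sigma\sqrt{2\pi n}},\qquad \frac12-o(1)\le\frac{c_n}{b}\le\max\Big\{\frac12,\frac\sigma b\Big\}+o(1),$$

as $x/b\to\infty$ and $xb/(n\sigma^2)\to0$ with $\varepsilon$ fixed. So (1) is too large by a factor of order $1+x/(\sigma\sqrt n)$. An estimate of this form with $c_n=O(b)$ follows from (1) and Sakhanenko's expansion, see [6, (2.16)]. Theorem 2.1 removes the error term altogether.

Neither restriction on $x$ can simply be dropped. Take $b=1$.

* If $n$ is even and $x\downarrow0$, an atomless law gives tails tending to $1/2$. Under the laws $F_a$ the tails stay away from $1/2$, because of the atom of $S$ at $0$.
* Let $n\ge2$ and $x=n-1+u$ with $u\downarrow0$. Every $F_a$ gives at most $16(\sigma^2/2)^n$. The law in $\mathcal V$ on $\{\pm u,\pm1\}$ gives, in the limit, at least $n(\sigma^2/2)^{n-1}(1-\sigma^2)/2$, which is more for large $n$.

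Our proof uses compactness and provides no numerical value of $C_\varepsilon$. Its plan, localization near a lattice law followed by an exact local comparison, was also used by He and Cheng [7] for the Berry–Esseen constant.

## 4 The formal proofs and some explanations

By scaling, $b=1$. Put $\lambda=n\sigma^2$ and $\tau=x/\lambda$. If one of the theorems failed for every $C_\varepsilon$, there would be a sequence of counterexamples with

$$x\to\infty,\qquad\tau\to0,\qquad\sigma\to\sigma_*\le1-\varepsilon.$$

All limits refer to such a sequence, and we pass to subsequences freely. Inequalities are asserted for all sufficiently late terms. The positive constants $c,C$ do not vary along the sequence. We write $y_\pm=\max\{\pm y,0\}$.

### A saddle point expansion

The function $K(z)=n\log\mathbb Ee^{zX}$ is even and analytic in the unit disc, and $K''(z)=\lambda(1+O(|z|^2))$ uniformly in $F$. Hence $K'(h)=x$ has a root $h\sim\tau$, and $I:=hx-K(h)=\frac12\lambda h^2(1+O(h^2))$. Put

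$$w=\sqrt{2I},\qquad\Delta=\frac{e^{-I}}{\sqrt{2\pi\lambda}},\qquad z=h+iu,\qquad\chi(u)=e^I\,\mathbb Ee^{z(S-x)}.$$

For a small absolute constant $u_0$ and $|u|\le u_0$,

$$\log\chi(u)=-\tfrac12\lambda u^2\big(1+O(|z|^2)\big),\qquad|\chi(u)|\le e^{-\lambda u^2/4}.\tag{3}$$

For all $u$ we have $|\chi|\le e^{-\lambda\psi_n}$, where

$$\psi_n(u)=\frac{1-|\mathbb Ee^{zX}/\mathbb Ee^{hX}|^2}{2\sigma^2}=\int\frac{1-\cos uy}{y^2}\,d\nu_n(y).$$

Here $\nu_n$ is $y^2/(2\sigma^2)$ times the law of the difference of two independent copies of $X$ tilted by $e^{hX}$. These measures converge to a probability measure on $[-2,2]$. So $\psi_n$ converges, locally uniformly with its derivatives, to a function $\psi$. The zeros of $\psi$ form a discrete group, and $\psi''=1$ at each of them.

For a zero $\theta$, let $\theta_n\to\theta$ be the local minimum point of $\psi_n$, and put $\rho(\theta)=\lim e^{-\lambda\psi_n(\theta_n)}$. Put $\rho=0$ elsewhere. As $\sqrt{\psi_n}$ is even and subadditive, $\{\rho>0\}$ is a group. Write it as $(2\pi/d)\mathbb Z$ with $d>0$; if it is trivial, put $d=1/2$.

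Let $K_1,I_1,w_1,\Delta_1$ refer to the law $F_1$, so that $e^{-I_1}=H$. Define the *score* of a number $P$, and the *defect* of $F$, by

$$\operatorname{sc}(P)=\frac{P-\bar\Phi(w_1)}{\Delta_1},\qquad D_F=\frac{n\tau^3(\sigma^2-\mathbb EX^4)}{24}\ge0.$$

The defect of $F_\sigma$ is $D$.

**Lemma 4.1** *Let $d_n\to d$, $f(y)=\min\{1,(1+y/d_n)_+\}$ and $J=\mathbb E[f(S-x);S<x]/\Delta$.*

*(a) If $D_F\to\infty$, then $\operatorname{sc}(\mathbb P\{S\ge x\})\to-\infty$.*

*(b) If $D_F$ is bounded, then $\Delta\sim\Delta_1$ and $\operatorname{sc}(\mathbb Ef(S-x))=d/2-D_F+o(1)$. Consequently*

$$\operatorname{sc}(\mathbb P\{S\ge x\})=d/2-D_F-(1+o(1))J+o(1).$$

*(c) If $J\to0$, then $\rho(2\pi/d)=1$.*

*Proof.* Let $G_n\to G$ locally uniformly on $\{|u|\ge u_0\}$, with $G$ continuous and $|G_n(u)|\le Cu^{-2}$. Then

$$\limsup\sqrt{\frac\lambda{2\pi}}\int_{|u|>u_0}|G_n\chi|\,du\le\sum_{\theta\ne0}\rho(\theta)|G(\theta)|.\tag{4}$$

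On bounded sets this is Laplace's method. For the tails, note that $e^{-\lambda\psi_n}$ is a positive characteristic function and that the triangle function has a nonnegative Fourier transform. Thus $\int(1-|u-y|)_+e^{-\lambda\psi_n(u)}du$ is largest at $y=0$, where it is $O(\lambda^{-1/2})$.

Fourier inversion gives

$$\mathbb Ef(S-x)=\frac{e^{-I}}{2\pi}\int\frac{e^{d_nz}-1}{d_nz^2}\,\chi(u)\,du.$$

By (4), the range $|u|>u_0$ contributes $o(\Delta)$. In the remaining range the kernel is $1/z+d_n/2+O(|z|)$, and its last two terms contribute $(d/2+o(1))\Delta$.

In the first term replace $\chi(u)$ by $e^{-\lambda'u^2/2}$, where $\lambda'=w^2/h^2$. By (3), the integrand changes by $O(\lambda u^2|z|e^{-\lambda u^2/4})$, whose integral is $o(\lambda^{-1/2})$. Since $\frac1{2\pi}\int_{\mathbb R} z^{-1}e^{-\lambda'u^2/2}du=e^I\bar\Phi(w)$, we obtain

$$\mathbb Ef(S-x)=\bar\Phi(w)+(d/2+o(1))\Delta.$$

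Next, $0\le\sigma^2-\mathbb EX^{2j}\le(j-1)(\sigma^2-\mathbb EX^4)$. So the series of $\cosh$ gives $K_1-K=(1+o(1))\tau D_F$ at both saddle points. The difference $I-I_1$ lies between these two values. Hence $\Delta\le\Delta_1$, with $\Delta\sim\Delta_1$ for bounded $D_F$, and $\sqrt\lambda(w-w_1)=(1+o(1))D_F$. Now (a) and (b) follow from $w_1/\sqrt\lambda\to0$ and

$$\frac{\bar\Phi(w_1)-\bar\Phi(w)}{\Delta_1}=\int_0^{\sqrt\lambda(w-w_1)}e^{-yw_1/\sqrt\lambda-y^2/(2\lambda)}\,dy.$$

For (c), apply inversion to $g(y)=\sin^2(\pi y/d_n)\mathbf 1\{-d_n<y<0\}$, which is at most $\pi f(y)\mathbf 1\{y<0\}$. Its limiting transform at $2\pi j/d$ is $d/2$ for $j=0$, is $-d/4$ for $j=\pm1$, and vanishes for other $j$. So (3) and (4) give $\pi J\ge\frac d2(1-\rho(2\pi/d))-o(1)$. ∎

For $F_a$ with $a=x/k_0$ we have $d=1$ and $D_F=x\tau^2(1-a^2)/24\to0$. Taking $d_n=a$ makes $J=0$. Therefore

$$\operatorname{sc}(A)\to1/2.\tag{5}$$

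**Lemma 4.2** *If $\mathbb P\{S\ge x\}\ge A$, then one of the following holds along a subsequence.*

*Case I: $n\,\mathbb E\operatorname{dist}(X,d_n\mathbb Z)^2\to0$ for some $d_n\to1$.*

*Case II: $\sigma_*\ge1/2$, $\;n\operatorname{Var}|X|=O(1)$ and $D\le\sigma-1/2+o(1)$.*

*Proof.* By Lemma 4.1 and (5), $D_F+J\le(d-1)/2+o(1)$. In particular $d\ge1$. Take $\theta=2\pi/d$, $d_n=2\pi/\theta_n$ and $\phi=\mathbb E\cos\theta_nX$. The tilting density is bounded below, so $n(1-\phi^2)\le C\lambda\psi_n(\theta_n)=O(1)$.

If $\phi\to1$, then $n\,\mathbb E\operatorname{dist}(X,d_n\mathbb Z)^2\le C\lambda\psi_n(\theta_n)$. For $d>1$ the distance is at least $c|X|$, which contradicts $\lambda\to\infty$. So $d=1$ and $J\to0$, and Lemma 4.1(c) gives Case I.

If $\phi\to-1$, then $n\,\mathbb E(|X|-d_n/2)^2=O(1)$, because $|X|\le d_n+o(1)$. Thus $d=2\sigma_*$ and $D_F\sim D$, which gives Case II. ∎

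### Trinomial sums and their perturbations

We use integers $k\to\infty$ and numbers $r\in(0,1]$ in two regimes:

* (I) $k/(nr)\to0$ and $\limsup r<1$;
* (II) $k/n\to0$, $\;k\equiv n\pmod2$ and $n(1-r)\to s<\infty$.

Write $p=p_n(k,r)$ and $W_n=T_n(1)$. For $k\equiv n\pmod 2$ put

$$p_*=\mathbb P\{W_n=k\},\qquad\ell(r)=\big(\mathbb P\{W_n\ge k\}-Q_n(k,r)\big)/p_*.$$

**Lemma 4.3** *In both regimes, if $r'\in(0,1]$ and $r'=r+O(1/n)$, then $p_n(j,r')\le Ce^{|j-k|}p$ for all $j$.*

*In (I), $p_n(j,r)\sim p_{n-1}(j,r)\sim p$ for bounded $j-k$. Moreover, if $r'/r=1+O(1/k)$, then*

$$Q_n(k,r')-Q_n(k,r)=(1+o(1))\,\tfrac k2\,p\log(r'/r).$$

*In (II), $p\sim p_{n-1}(k\pm1,r)\sim\frac12(1+e^{-2s})p_*$ and $p_{n-1}(k,r)\ge cn(1-r)p_*$. Moreover,*

$$\ell'(r)\sim-\tfrac n2e^{-2s},\qquad\ell(r)\to\tfrac14(1-e^{-2s}).$$

*Proof.* Let $q_j=p_{n-1}(j,r)$ and $q''=q_{k-1}-2q_k+q_{k+1}$. Conditioning on one summand gives $kp=\frac{nr}2(q_{k-1}-q_{k+1})$ and

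$$\partial_rp=\tfrac n2q'',\qquad r\,\partial_rQ_n(k,r)=\tfrac{nr}2(q_{k-1}-q_k)=\tfrac k2p+\tfrac{nr}4q''.\tag{6}$$

In (I), let $\varphi(z)=1-r+r\cosh z$. Use $p_n(j,r)=\frac1{2\pi}\int_{-\pi}^\pi\varphi(z)^ne^{-jz}du$ at the saddle point $h\sim k/(nr)$. We have $|\varphi(z)|\le\varphi(h)e^{-cru^2}$, and (3) holds with $nr$ in place of $\lambda$. This gives the equivalences and the bound $p_n(j,r)\le Ce^{h(k-j)}p$.

The integrand for $q''$ contains the factor $2(\cosh z-1)$, so $nrq''=O(nrh^2+1)p=o(kp)$. Integrating (6) now gives $p_n(k,r')\sim p$ for $r'/r=1+O(1/k)$, and the formula for $Q_n$. This covers $r'=r+O(1/n)$.

In (II), ratios of binomial coefficients give

$$\mathbb P\{W_{n-N}=j\}\sim p_*\quad\text{for bounded $N$ and $j-k$ of equal parity.}\tag{7}$$

Log-concavity gives $\mathbb P\{W_n=j\}\le e^{|j-k|}p_*$. Prescribing $N$ steps with sum $0$ or $1$, we deduce that

$$\mathbb P\{W_{n-N}=j\}\le Ce^{N+|j-k|}p_*\quad\text{for all $N\le n$ and all $j$.}\tag{8}$$

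Now condition on the number of zero summands. It is asymptotically Poisson with mean $s$ and has bounded exponential moments. This proves the claims about point probabilities. Then (6) gives $\ell'$, and integration gives $\ell$. ∎

In the next lemma $X$ is any symmetric variable, and $Y\in\{0,\pm1\}$ is an odd function of $X$. Put

$$r=\mathbb P\{Y\ne0\},\quad\mu=\mathbb E[X\mid Y=1]-1,\quad m=k\mu,\quad\xi=X-(1+\mu)Y,\quad v=n\mathbb E\xi^2.$$

Then $\mathbb E[\xi\mid Y]=0$, and $S=(1+\mu)T+\Xi$ with $T=\sum Y_i$ and $\Xi=\sum\xi_i$.

**Lemma 4.4** *Suppose that $v\to0$ and $|\xi|\le\beta$, where $\beta=0.51$ in regime (I) and $\beta=0.2$ in regime (II). Then*

$$\mathbb P\{T=j,\ |\Xi|\ge y\}\le Ce^{|j-k|}v^{y/\beta}p\qquad(y>0).\tag{9}$$

*If also $m\to0$, then $L=\mathbb P\{S<k\mid T=k\}$ satisfies*

$$\mathbb P\{S\ge k\}\le Q_n(k,r)-(1-o(1))Lp+o(m_+)p,\qquad L\ge(\tfrac43-o(1))m_-.\tag{10}$$

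*Proof.* The case $v=0$ is immediate. Otherwise let $\gamma=\pm\beta^{-1}\log(1/v)$. Then $e^{\gamma\xi}\le1+\gamma\xi+\xi^2/(\beta^2v)$, so

$$\mathbb E[e^{\gamma\xi};Y=i]\le\mathbb P\{Y=i\}+C/n\qquad(i=0,\pm1).$$

Consequently $\mathbb E[e^{\gamma\Xi};T=j]\le(1+3C/n)^np_n(j,r')$ with $r'=r+O(1/n)$. Lemma 4.3 and Markov's inequality give (9).

Now let $m\to0$, and put $\eta=v^{0.7/\beta}$. On $\{T=k-l\}$ with $l\ge1$, the event $S\ge k$ requires $\Xi\ge l(1+\mu)-m\ge0.7l$. Summing (9) gives

$$\mathbb P\{S\ge k\}\le Q_n(k,r)-Lp+O(\eta)p.$$

Let $\mathbb E_k$ denote expectation given $T=k$. On this event $Z:=S-k$ equals $m+\Xi$. We have

$$\mathbb E_kZ^2\ge\mathbb E_k\Xi^2=\frac np\sum_{i=-1}^1\mathbb E[\xi^2;Y=i]\,p_{n-1}(k-i,r).$$

This is at least $cv$ in (I). In (II) it is at least $cv^2$, since $1-r\ge\mathbb E[\xi^2;Y=0]$. In both regimes, therefore, $\eta=o(\mathbb E_kZ^2)$.

By (9), $\mathbb E_k[Z^2;|Z|>3/4]=O(\eta)$. Hence

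$$m_-\le\mathbb E_kZ_-\le\tfrac34L+O(\eta),\qquad\mathbb E_kZ^2\le\mathbb E_k|Z|+O(\eta)=2\mathbb E_kZ_-+m+O(\eta).$$

It follows that $\eta=o(L+m_+)$, which proves (10). ∎

From here on write $r_k=\sigma^2k^2/x^2$.

**Lemma 4.5** *If $k\ge x$ and $k\sim x$, then $Q_n(k,r_k)\le A$.*

*Proof.* It suffices to show that $Q_n(k+1,r_{k+1})<Q_n(k,r_k)$ along every such sequence $k$. Let $K_a$ be the function $K$ of the law $F_a$, and let $h,I,\Delta$ belong to $a=x/k$. The two tails are the values, at $a=x/(k+1)$ and $a=x/k$, of

$$\frac1{2\pi}\int_{-\pi/a}^{\pi/a}\frac a{1-e^{-az}}\,e^{K_a(z)-xz}\,du.$$

For $|u|\le u_0$ we have $\partial_aK_a(z)=\frac1{12}\lambda az^4(1+O(|z|^2))$. The interval of values of $a$ has length $\sim1/x$. So $K_a(z)$ varies over it by $O(h^3+\lambda u^4/x)$, which does not affect the Gaussian approximation (3).

The range $|u|>u_0$ contributes $O(e^{-I-c\lambda})=o(\Delta/x)$. The derivative in $a$ of the remaining integral is

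$$\frac1{2\pi}\int_{-u_0}^{u_0}\Big(\frac12+\frac{\lambda az^3}{12}+O(|z|+\lambda|z|^4)\Big)e^{K_a(z)-xz}du=(1+o(1))\Big(\frac12+\frac{\lambda h^3}{12}\Big)\Delta.$$

Here replacing $z^3$ by $h^3$ costs $O(\sqrt\lambda h^2+\lambda^{-1/2})\Delta=o(1+\lambda h^3)\Delta$. Thus $Q_n(k,r_k)-Q_n(k+1,r_{k+1})\ge(\frac12-o(1))\Delta/x$. ∎

### Proof of Theorem 2.1 in Case I

Assume $\mathbb P\{S\ge x\}>\max\{A,B\}$, so that Lemma 4.2 applies. In Case I put

$$Y=\operatorname{sgn}(X)\mathbf 1\{|X|>1/2\},\qquad\alpha=\mathbb E[X\mid Y=1]\le1.$$

Then $n\mathbb E(X-\alpha Y)^2+nr(\alpha-d_n)^2=n\mathbb E(X-d_nY)^2\to0$. Hence $\alpha\to1$ and $r\sim\sigma^2$.

Choose integers $k$ with $k-x/\alpha\to m_*\in[0,1)$. If $k<x$, then necessarily $m_*=0$; in that event replace $k$ by $k+1$ and $m_*$ by $1$. Thus $k\ge x$ always, and $m_*=1$ implies $k-1<x$.

Multiply the variables by $k/x$, keeping $Y$, so that the threshold becomes $k$. Lemma 4.4 applies in regime (I), with $m\to m_*$. Since $r_k=r(1+\mu)^2+v/n$, Lemma 4.3 gives

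$$Q_n(k,r_k)\ge Q_n(k,r)+(m-o(|m|))p.\tag{11}$$

We claim that $\mathbb P\{S\ge k\}\le Q_n(k,r_k)$.

* If $m_*=0$, this follows from (10) and (11), for either sign of $m$.
* If $0<m_*<1$, then (9) gives $\mathbb P\{S\ge k,\,T<k\}=o(p)$, and (11) applies.
* If $m_*=1$, then (9) gives $\mathbb P\{S\ge k,\,T<k-1\}=o(p)$. Given the $Y_i$ with $T=k-1$, pair each $-1$ with a $+1$. The corresponding summands, together with those having $Y_i=0$, have a symmetric sum. The other $k-1$ summands total at most $(k-1)k/x<k$. So $\mathbb P\{S\ge k,\,T=k-1\}\le(\frac12+o(1))p$, and (11) applies again.

By Lemma 4.5 the tail is at most $A$, a contradiction.

### Proof of Theorem 2.1 in Case II

This case needs one more lemma. It says that small perturbations cannot have a noticeably negative mean without often pushing the sum down.

**Lemma 4.6** *Let $U,U_i,U_i',U_i''$ be i.i.d. with $|U|\le\delta$, and let $0<\eta\le1/4$. Put*

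$$R=\sum_{i=1}^N(U_i'-U_i''),\qquad L=\mathbb P\{R+U_1+\dots+U_j<0\}.$$

*There are $c,C>0$, depending only on $\eta$, such that $1\le j\le cN$ and $L\le\frac12-\eta$ imply $N(\mathbb EU)_-\le C\delta L$.*

*Proof.* Let $q$ be a $(1-\eta)$-quantile of $U_1+\dots+U_j$. Then $L\ge(1-\eta)\mathbb P\{R<-q\}$. By symmetry of $R$, this forces $q\ge0$ and $\mathbb P\{|R|>q\}\le\min\{4L,1-\eta\}$.

Esseen's concentration inequality [5] gives

$$\mathbb P\{|R|\le q\}\le C\big(N\,\mathbb E\min\{(U_1'-U_1'')^2/q^2,1\}\big)^{-1/2},$$

where $q=0$ is understood as a limit. So the expression in parentheses is bounded. Combining this with Lévy's inequality $\mathbb P\{\max_i|U_i'-U_i''|>q\}\le2\mathbb P\{|R|>q\}$, we get $N\mathbb P\{|U_1'-U_1''|>q\}\le CL$.

Let $a$ be a median of $U$. Put $V=U$ if $|U-a|\le q$, and $V=a$ otherwise. Since $\mathbb P\{|U-a|>y\}\le2\mathbb P\{|U_1'-U_1''|>y\}$ for $y\ge0$, we have

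$$N\operatorname{Var}V\le Cq^2,\qquad N\mathbb P\{U\ne V\}\le CL.$$

If $\mathbb EV<0$, Chebyshev's inequality gives $\mathbb P\{U_1+\dots+U_j\ge q\}\le Cj/N<\eta$, contrary to the choice of $q$. Thus $\mathbb EV\ge0$, and $\mathbb EU\ge-2\delta\,\mathbb P\{U\ne V\}$. ∎

**Step 1: the limiting loss.** Choose $k\equiv n\pmod2$ with $k-x/\sigma\to m_*\in[0,2)$, and multiply the variables by $k/x$. Write $X_i=\omega_i(1+U_i)$, with fair signs $\omega_i$ independent of the $U_i$. Then

$$-1\le U\le1+o(1),\qquad n\operatorname{Var}U=O(1),\qquad\mathbb E(1+U)^2=r_k.$$

The mean $\mu=\mathbb EU$ equals $\sqrt{r_k}-1+O(1/n)$, so $k\mu\to m_*$. Put $W=\sum\omega_i$ and $Z=S-W$, and define the *loss*

$$\Lambda=\big(\mathbb P\{W\ge k\}-\mathbb P\{S\ge k\}\big)/p_*.$$

The measures $n(y-\mu)^2\,\mathbb P\{U\in dy\}$ converge to a finite measure $\kappa$ on $[-1,1]$. Given $W=j\ge0$, the variable $Z$ is the sum of $j$ copies of $U$ and of a variable $R_j$, itself a sum of $(n-j)/2$ copies of $U-U'$, all independent. For bounded $j-k$, it therefore converges in law to $m_*+R$, where

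$$\mathbb Ee^{iuR}=\exp\Big(-\int\frac{1-\cos uy}{y^2}\,d\kappa(y)\Big).$$

We have the identity

$$\Lambda p_*=\sum_{l\ge0}\mathbb P\{W=k+2l,\,Z<-2l\}-\sum_{l\ge1}\mathbb P\{W=k-2l,\,Z\ge2l\}.\tag{12}$$

By (8) and the bound $\mathbb E[e^{2(Z-\mu W)}\mid W]\le C$, the terms of the second sum are $O(e^{-l}p_*)$. So (7) and the portmanteau theorem yield

$$\liminf\Lambda\ge-\mathbb E\lfloor(R+m_*)/2\rfloor.\tag{13}$$

We shall also let $N$ of the $U_i$ follow another law on $[-1,1+o(1)]$. The same argument then bounds the loss below by $-Ce^{CN}$. For fixed $N$ it gives (13), with the limit of these $N$ symmetric terms $\omega_iU_i$ added independently to $R$.

Apply Lemma 4.1(b) to $F_\sigma$, with $d_n=2\sigma$. It shows that

$$\mathbb Ef(\sigma W-x)=\mathbb P\{W\ge k\}+(m_*/2+o(1))p_*$$

has score at most $\sigma+o(1)$. Lattice inversion and (3) give $p_*\sim2\sigma\Delta_1$. Our tail exceeds $A$, so (5) implies

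$$\frac{m_*}2+\limsup\Lambda\le\frac12-\frac1{4\sigma_*}<\frac14.\tag{14}$$

By (13) and (14), the fractional part of $(R+m_*)/2$ has mean less than $1/4$. Let $\|\cdot\|$ be the distance to $\mathbb Z$, and put $\eta=1-m_*/2$. Averaging over $\pm R$ shows that this mean equals

$$\tfrac12\big(m_*+\mathbb P\{\|R/2\|>m_*/2\}\big)\ \text{ if }m_*<1,\qquad\tfrac12\big(1-2\eta+\mathbb P\{\|R/2\|<\eta\}\big)\ \text{ if }m_*\ge1.$$

In the second case, $(1-\|y\|/\eta)_+$ has mean $\eta$ and nonnegative Fourier coefficients. As $R$ has a positive characteristic function, $\mathbb P\{\|R/2\|<\eta\}\ge\eta$. The second expression is then at least $1/4$, which is excluded. Hence $m_*<1/2$, $\;k=k_1$, and (13) reads

$$\liminf\Lambda\ge\tfrac12\,\mathbb P\{\operatorname{dist}(R,2\mathbb Z)>m_*\}.\tag{15}$$

Below we twice declare a set of values of $U$ *rare*, with probability $\zeta/n$ where $\zeta\to0$. Let $\Lambda_N$ be the loss given that exactly $N$ summands are rare. For bounded $\ell$, the estimate $\Lambda_N\ge-Ce^{CN}$ gives

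$$\Lambda-\ell\ge(1-o(1))(\Lambda_0-\ell)+(1-o(1))\,\zeta\,(\Lambda_1-\ell)-C\zeta^2.\tag{16}$$

**Step 2: the subcase $r_k\ge1$.** Here $B=\mathbb P\{W\ge k\}$, so our assumption says $\Lambda<0$. By (15), $\operatorname{dist}(R,2\mathbb Z)\le m_*<1/2$ almost surely.

This forces $\kappa=0$. Indeed, an atom of $\kappa$ at $0$ would give $R$ a Gaussian component. A point $y\ne0$ in the support of $\kappa$ would put $y\mathbb Z$ in the support of $R$, and $y\mathbb Z$ meets $[1/2,3/2]$. Thus $n\operatorname{Var}U\to0$.

Declare $|U|>1/2$ rare. Then $\zeta\to0$, and (15) with one added term gives $\Lambda_1\ge\frac12-o(1)$. By (16) with $\ell=0$, it suffices to prove $\Lambda_0\ge0$. So we may assume $|U|\le1/2$; the conditioning changes $\mu$ by $o(1/n)$.

We use the stopping argument of Hoffmann-Jørgensen [9]. Fix $m_*<y_0<y_1<1/2$ and put $q=\mathbb P\{R_k>y_0\}\to0$. The sum of $k$ copies of $U$ tends to $m_*$ in probability, so

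$$\mathbb P\{Z<0\mid W=k\}\ge q/2.\tag{17}$$

View $R_k$ as a sum of independent centered terms $\pm(U_i-\mu)$. From any starting index, the partial sums exceed $y_1$ with probability at most $2q$. This is because, given the first such crossing, all other terms total at least $y_0-y_1$ with probability at least $1/2$, by Chebyshev's inequality.

Each crossing advances the sum by at most $y_1+\frac12+|\mu|\le1$. Hence $\mathbb P\{R_k>y_1+i\}\le(2q)^{i+1}$ for integers $i\ge0$. With $e^\gamma=1/(4q)$, this gives $\mathbb Ee^{\gamma R_k}\le2e^{\gamma y_1}$. Since $\mathbb Ee^{\pm\gamma(U-\mu)}\ge1$, it follows that

$$\mathbb E[e^{\gamma(Z-\mu j)}\mid W=j]\le(2e^{\gamma y_1})^{(n+|j|)/(n-k)}.$$

For $j=k-2l$ the exponent is at most $(1+o(1))l$, uniformly in $l\ge1$. Therefore

$$\mathbb P\{Z\ge2l\mid W=k-2l\}\le\big(3(4q)^{2-m_*-y_1-o(1)}\big)^l.$$

If $q=0$, the same bound follows by letting $\gamma\to\infty$. As $2-m_*-y_1>1$, the second sum in (12) is $o(q)p_*$. By (17), $\Lambda_0\ge0$, which is the desired contradiction.

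**Step 3: the subcase $r_k<1$, identification of the limit.** Now $k<x/\sigma$, so $m_*=0$, and our assumption says $\Lambda<\ell(r_k)$. Let $n(1-r_k)\to s\in[0,\infty]$.

By (14) and (15), $R$ has an atom. An infinitely divisible law with an atom has no Gaussian part and has a finite Lévy measure [12, Theorem 27.4]. So $\kappa\{0\}=0$, and $d\Pi=y^{-2}d\kappa$ has finite mass $M$.

For integers $j$ write $\mathbb Ee^{i\pi jR}=e^{-M+Mc_j}$, where $|c_j|\le1$ and the $c_j$ have Cesàro mean $0$. The Cesàro mean of the left side is $\mathbb P\{R\in2\mathbb Z\}$. From $e^{Mc_j}\le\cosh M+c_j\sinh M$ and (15) we get

$$\liminf\Lambda\ge\tfrac14(1-e^{-2M}).\tag{18}$$

Let $\delta_n\to0$ so slowly that $n\mathbb P\{U\in dy,\,|U|>\delta_n\}\to\Pi$ weakly. Put $\mu'=\mathbb E[U\mid|U|\le\delta_n]$. We claim that $n\mu'_-\to0$.

Suppose instead that $n\mu'\le-c$. Condition on the number $N$ of summands with $|U_i|>\delta_n$, and on the modulus $y_n$ of the sum of these $X_i$. The other summands add up to $W_{n-N}+Z'$, and this must reach one of the equally likely thresholds $k\pm y_n$. Fix $N$ and let $y_n\to y$.

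Given $W_{n-N}=j$ with $j-k$ bounded, $Z'\to0$ in probability. By Lemma 4.6, $Z'<0$ with conditional probability at least $\frac12-o(1)$. Also, for bounded $i\equiv N\pmod2$,

$$\mathbb P\{W_{n-N}\ge k+i\}=\mathbb P\{W\ge k\}-(i/2+o(1))p_*.$$

Here (7) gives the slope, and averaging over the other $N$ signs gives the constant term.

If $y\notin N+2\mathbb Z$, the two thresholds are rounded up to the lattice by a total of $2$, so the conditional loss is at least $\frac12-o(1)$. If $y\in N+2\mathbb Z$, one of the thresholds lies at or above its nearest lattice point. At least a fraction $\frac12-o(1)$ of that point's mass is then lost, so the conditional loss is at least $\frac14-o(1)$.

The conditional loss is always at least $-Ce^{CN}$, and $N$ has bounded exponential moments. Hence $\liminf\Lambda\ge1/4$, contrary to (14). This proves the claim.

Since $1-(1+U)^2\le-2U$, the claim yields

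$$s\le\int\big(1-(1+y)^2\big)\,d\Pi(y)\le M.$$

In particular $s<\infty$, and Lemma 4.3 gives $\limsup\Lambda\le\frac14(1-e^{-2s})$. By (18), $M\le s$. So $\Pi$ has mass $s$ and is concentrated at $-1$.

**Step 4: the subcase $r_k<1$, exact comparison.** Fix a small absolute constant $\delta\in(0,0.1]$. Declare a summand rare if its distance from $\{0,\pm1\}$ exceeds $\delta$. By Step 3, $\zeta\to0$, and $R$ is an even integer with probability $\frac12(1+e^{-2s})$. A rare term has $\delta\le|U|\le1$ in the limit, so it moves every even integer off $2\mathbb Z$. Thus (15) gives

$$\Lambda_1-\ell(r_k)\ge\tfrac14(1+e^{-2s})-\tfrac14(1-e^{-2s})-o(1)=\tfrac12e^{-2s}-o(1).\tag{19}$$

Now condition $X$ on not being rare, and let $Y$ be its nearest integer. Let $r,\mu,m,v,L$ be the quantities of Lemma 4.4 for this law. Step 3 gives $n(1-r)\to s$, $v\to0$ and $m\to0$, so that lemma applies in regime (II).

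Let $L_0$ be the probability of $S<k$, given that $T=k$ and no $Y_i$ vanishes. Then $Lp\ge r^nL_0p_*$, and (10) becomes

$$\Lambda_0\ge\ell(r)+(e^{-s}-o(1))L_0-o(n\mu_+).$$

The variance constraint gives $r_k\ge(1-\zeta/n)\,r(1+2\mu)+\delta^2\zeta/n$. By the formula for $\ell'$,

$$\ell(r)-\ell(r_k)\ge(\tfrac12e^{-2s}+o(1))\big((2+o(1))n\mu-(1-\delta^2)\zeta\big).$$

If $L_0\le1/4$, Lemma 4.6 gives $n\mu_-\le L_0/2$, provided $\delta$ was chosen small enough. The last two displays then imply

$$\Lambda_0-\ell(r_k)\ge-\big(\tfrac12e^{-2s}(1-\delta^2)+o(1)\big)\zeta.\tag{20}$$

If $L_0>1/4$, then (20) holds as well, since $\ell(r)-\ell(r_k)\to0$ and the error $o(m_+)$ in (10) tends to $0$.

Inserting (19) and (20) in (16), we find

$$\Lambda-\ell(r_k)\ge\big(\tfrac12e^{-2s}\delta^2-o(1)\big)\zeta\ge0.$$

This contradicts our assumption. Both $A$ and $B$ are attained in $\mathcal V$, so Theorem 2.1 is proved. ∎

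### Proof of Theorem 2.2

Suppose that $B\ge A$ along a sequence, and apply Lemma 4.2 to the law $F_a$ that attains $B$. Here $a\sim\sigma\le1-\varepsilon$. So $\operatorname{dist}(X,d_n\mathbb Z)\ge c|X|$ whenever $d_n\to1$, and Case I is impossible. Case II gives $D\le\sigma-\frac12+o(1)$, which proves the first assertion.

Under the conditions of the second assertion, $\sigma\ge1/2$ and $B$ is attained by $F_\sigma$. Lemma 4.1(b) applies with $d_n=2\sigma$ and $J=0$. It gives $\operatorname{sc}(B)=\sigma-D+o(1)\ge\frac12+\varepsilon-o(1)$. By (5), $B>A$. ∎
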